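# Freely Acting Symmetries Cost No Extra Trees: Allgather on Full-Duplex Network Fabrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerator clusters are assembled from identical boxes, so one would like every box to run the same communication program. ForestColl attains optimal allgather throughput with $k$ equally loaded spanning trees per GPU, but its trees need not respect the symmetry of the network. Averaging over a symmetry group $\Gamma$ restores symmetry and multiplies $k$ by $|\Gamma|$. We show that this cost is avoidable when $\Gamma$ acts freely on GPUs and directed links; it may fix switches. On every full-duplex fabric, on every switch-free fabric, and for every $k$, the best symmetric schedule with $k$ trees per GPU is exactly as fast as the best unrestricted one. On general Eulerian fabrics, twice ForestColl's number of trees suffices for optimal throughput, and the factor two is sometimes necessary. The proofs establish group-invariant versions of Edmonds' branching theorem and of rooted edge splitting.

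## 1 Introduction

Distributed training relies on allgather, in which each GPU delivers a shard of data to all the others. Zhao et al. [1] showed that its optimal throughput on an Eulerian fabric is determined by a bottleneck cut. Their generator, ForestColl, divides each shard into $k$ equal chunks and broadcasts each chunk along a tree. A small $k$ matters in practice. On their two-box MI250 topology, the exactly optimal schedule they compute has $k=83$, and they recommend scanning smaller values when $k$ is too large.

Symmetry is a second way to keep a schedule simple. If a schedule is invariant under rotating the boxes, then one box's program determines all the others. ForestColl removes switches and grows trees one edge at a time, and both stages can break symmetry. Taking all rotations of its output repairs this, but on 128 boxes it cuts each shard into 128 times as many chunks.

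We ask whether the two kinds of simplicity conflict: **how many more trees does a symmetric schedule need?** For groups acting freely on GPUs and links, we give the following answers.

1. **Full-duplex or switch-free fabrics:** None. For every $k$, requiring symmetry does not change the best completion time (Theorem 1).
2. **Eulerian fabrics:** Doubling ForestColl's $k$ suffices for optimal throughput and is sometimes necessary. Groups of odd order need no doubling (Theorem 2).
3. **Graph theory:** Both results follow from symmetric versions of the two theorems behind ForestColl, edge splitting and arborescence packing (Theorems 3 and 4).

Without freeness, the cost of symmetry can be arbitrarily large (§6).

## 2 Background & Related Work

**Tree Schedules:** ForestColl [1] combines the splitting theorem of Frank [11] and Jackson [12] (see also [13]) with Edmonds' branching theorem [9]. Its authors note that symmetric schedules can be generated, and they leave the use of symmetry to future work. Yang [2] computes optimal weighted allgather trees much faster, Ballan and Cohen [3] approximate fractional tree packings, and Fleischmann et al. [4] accelerate arborescence packing. These results concern unrestricted packings. For symmetric forests on arbitrary topologies, we know of no earlier bound on $k$ better than the factor $|\Gamma|$ from averaging.

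**Symmetric Schedules:** TACCL [5] and SyCCL [6] use symmetry to shrink an integer program, without a general bound on what is lost. Translating one template tree is a classical technique on hypercubes [7] and on Cayley graphs with a suitable ordering [8]. Those constructions also schedule individual steps, which we do not. Our results allow heterogeneous links, switches and several orbits of GPUs.

**Proof Techniques:** We grow trees one arc at a time, following Lovász [10]. That a minimal minimum cut is equal to or disjoint from each of its translates is the atom argument of Watkins [14] and Mader [15]. Contracting tight sets is standard. Our uncrossing inequality is a variant of the one behind $k$-submodular functions [16]. Parity obstructions like the one in §6 are familiar from path packing in group-labelled graphs [17].

## 3 Overview

**Technical Challenges:** A symmetric algorithm must perform all translates of a move at once. Moves that are individually safe may together overwhelm a cut. Such failures occur in related packing problems: for even $n$, the graph $K_{n,n}$ decomposes into perfect matchings, but not into the $n$ cyclic translates of one matching [18].

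**Approach:** It suffices to check *blocks*, which are sets equal to or disjoint from each of their translates. The spare capacity of a block is a multiple of the order of its stabilizer. In that unit, adding an orbit of tree edges consumes at most one unit, so a safe move has a safe orbit. Splitting an orbit of edge pairs can consume two units. Most of the proof therefore studies how blocks with one spare unit intersect. The only obstruction turns out to be a group of switches attached to just two terminals.

**Limitations:** We use ForestColl's throughput model with equal chunks and do not consider latency. Our results are existence theorems. We make no claim about generation time and report no hardware measurements.

## 4 Throughput Optimality under Symmetry

A topology is a simple digraph $G=(V_s\cup V_c,E)$ with switches $V_s$, compute nodes $V_c$, and positive integer bandwidths $b_e$. There are $N\ge2$ compute nodes, each reachable from the others. The topology is *Eulerian* if every node has equal ingress and egress bandwidth. It is *full-duplex* if $b_{(u,v)}=b_{(v,u)}$ for all $u,v$.

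A *$k$-forest* has $k$ spanning out-trees on $V_c$ rooted at each compute node. Every tree edge is routed along a path whose interior nodes are switches. If the total data size is $M$ and $\ell_e$ routes use link $e$, the forest takes time
$$\frac{M}{Nk}\max_e\frac{\ell_e}{b_e}.$$
Let $T_k$ be the least such time. Writing $B^+(S)$ for the bandwidth leaving $S$, we have
$$T_k\ \ge\ \frac{M}{Nx^*},\qquad \frac1{x^*}=\max_{S:\ \emptyset\ne S\cap V_c\ne V_c}\frac{|S\cap V_c|}{B^+(S)}.\tag{$\star$}$$
On Eulerian topologies, ForestColl attains $(\star)$ with $k=k^*$, the least positive integer for which every $k^*b_e/x^*$ is an integer.

Let $\Gamma$ be a group of automorphisms preserving node types and bandwidths. Call $\Gamma$ *free* if no nonidentity element fixes a compute node or a directed link. Rotating identical boxes around a shared switch is an example, as is rotating the pods of a fat-tree around its core.

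A forest is *symmetric* if its multiset of routed trees is $\Gamma$-invariant. For free $\Gamma$, a symmetric $k$-forest is determined by $kN/|\Gamma|$ of its trees. Let $T_k^\Gamma$ be the least time of a symmetric $k$-forest.

**Theorem 1.** *If $\Gamma$ is free and $G$ is full-duplex or has no switches, then $T_k^\Gamma=T_k$ for every $k\ge1$.*

**Theorem 2.** *If $\Gamma$ is free and $G$ is Eulerian, then a symmetric $2k^*$-forest attains $(\star)$. A symmetric $k^*$-forest does so if, in addition, $|\Gamma|$ is odd or all switch-to-switch links are full-duplex. In general, the factor two cannot be reduced.*

## 5 Schedule Construction

This section states the graph-theoretic results. Appendix B contains the proofs. We write $\Gamma_x$ for the stabilizer of $x$ and $\rho(X)$ for the number of arcs entering $X$.

### 5.1 Switch Node Removal

An *instance* consists of:

- an Eulerian multidigraph $D$ on $V\cup\{s\}$, where $V$ is divided into switches and a nonempty set $V_c$ of *terminals*;
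- a finite group $\Gamma$ acting on $D$ that fixes $s$, preserves $V_c$ and acts freely on arcs;
- a positive multiple $K$ of $|\Gamma|$.

A set $X\subseteq V$ is *essential* if it contains a terminal. The instance is *feasible* if $\rho(X)\ge K$ for all essential $X$. It is *duplex* if any two switches have equally many arcs in both directions.

A *pairing* matches the incoming and outgoing arcs at each switch. It divides the arcs into trails between non-switch nodes and closed trails on switches. Replacing each of the former by one arc, and discarding the latter, gives the *logical graph* on $V_c\cup\{s\}$. The instance is *solvable* if some invariant pairing has a feasible logical graph. Let $2D$ denote the instance with every arc duplicated and $K$ doubled.

**Theorem 3 (symmetric edge splitting).** *If $D$ is a feasible instance, then $2D$ is solvable. If moreover $D$ is duplex or $|\Gamma|$ is odd, then $D$ is solvable.*

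### 5.2 Spanning Tree Construction

A *branching with root set $R$* is a spanning collection of vertex-disjoint out-trees whose roots are the nodes of $R$. Edmonds' theorem [9] states that a digraph has arc-disjoint branchings with given nonempty root sets $(R_i)_{i\in I}$ if and only if
$$\rho(X)\ge|\{i:R_i\cap X=\emptyset\}|\quad\text{for every nonempty }X.\tag{1}$$

**Theorem 4 (symmetric tree packing).** *Let a finite group $\Gamma$ act on a multidigraph, freely on its arcs. Let it also act freely on a finite set $I$, with nonempty root sets satisfying $R_{gi}=gR_i$. If (1) holds, there are arc-disjoint branchings $B_i$ with root sets $R_i$ such that $B_{gi}=gB_i$.*

The proof shows that whenever one arc can safely be added to one tree, its whole orbit can be added to the corresponding trees. Thus one feasibility test certifies $|\Gamma|$ additions.

### 5.3 Fixed-$k$ Schedule Generation

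Combining the two stages gives the following statement, which also covers groups that are not free.

**Theorem 5.** *Let $\Gamma$ be a group of automorphisms of $G$, and let $c$ be invariant nonnegative integer link capacities. Suppose that $|\Gamma_e|$ divides $c_e$ for every link $e$ and that $|\Gamma_v|$ divides $k$ for every compute node $v$. Suppose also that every $S\not\supseteq V_c$ has exiting capacity at least $k|S\cap V_c|$.*

*(a) If $c$ is Eulerian, there is a symmetric $2k$-forest with loads at most $2c$.*

*(b) There is a symmetric $k$-forest with loads at most $c$ in each of these cases: $G$ has no switches; $c$ is Eulerian and full-duplex between switches; $c$ is Eulerian and $|\Gamma|$ is odd.*

### 5.4 Other Collective Operations

Applying the results to the reversed topology gives the corresponding statements for reduce-scatter. They therefore also apply to both phases of an allreduce that runs reduce-scatter followed by allgather.

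## 6 Examples

**Doubling Can Be Necessary:** Take GPUs $t,t'$ and switches $q,q',w,w'$. Include all unit links from each layer to the next in
$$\{t,t'\}\to\{q,q'\}\to\{w,w'\}\to\{t,t'\}.$$
Let $\Gamma$ have order two and exchange primed and unprimed nodes. This topology is Eulerian, $\Gamma$ is free, and $x^*=k^*=2$.

An optimal $k$-forest has loads at most $k/2$. The two links leaving $t$ carry at least $k$ routes, so $k$ is even. For $k=2$, the routes from $t$ must be $t\to q\to z\to t'$ and $t\to q'\to z'\to t'$, where $\{z,z'\}=\{w,w'\}$. The image of the first route shares the link $(q',z')$ with the second. Hence a symmetric optimal forest needs $k\ge4$.

**Freeness Cannot Be Dropped:** Take two racks of $p$ GPUs, with full-duplex links. Attach each GPU to its rack switch with bandwidth $2p$, and attach both rack switches to each of $p$ spine switches with bandwidth one. Then $x^*=k^*=1$.

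Let $\mathbb Z_p$ rotate the GPUs in both racks and fix all switches. An optimal $k$-forest puts load exactly $k$ on each link into a spine. In a symmetric forest, this load is a multiple of $p$. So symmetry forces $k\ge p$.

## 7 Concluding Remarks

On full-duplex fabrics, a generator may restrict itself to forests invariant under any free symmetry group without losing throughput or adding trees. On general Eulerian fabrics, the worst-case cost of retaining optimal throughput is exactly a factor of two in ForestColl's $k$. A natural next step is to compute these forests directly on the quotient topology.

# Appendix

## A Notations

Fix an instance. Loops are discarded whenever they arise.

- $a(A,B)$ counts arcs from $A$ to $B$. An arc *joins* two sets if it runs between them in either direction. The union of the translates of $A$ is $\Gamma A$.
- A *block* is an essential set $X$ such that every $gX$ equals $X$ or is disjoint from it. An essential $\Gamma_X$-invariant subset of a block $X$ is a block with the same stabilizer.
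- The *slack* of a block is $\sigma(X)=(\rho(X)-K)/|\Gamma_X|$. It is an integer, because $\Gamma_X$ acts freely on the arcs entering $X$.
- A feasible instance is *reduced* if each block of slack zero is a single terminal or $V$.
- A block is *critical* if it has slack one, contains a switch, and has $\Gamma_X\ne\Gamma$.

Let $\mathcal P$ be an invariant family of disjoint essential sets. Label each node by the member containing it, or by $0$ if there is none. Define $d_{\mathcal P}(x,y)$ to be $0$ for equal labels, $1/2$ if exactly one label is $0$, and $1$ otherwise. This satisfies the triangle inequality.

Let $\sigma(\mathcal P)$ be the sum of the slacks of one member from each orbit of $\mathcal P$. Since $D$ is Eulerian, $\rho(X)$ is half the number of arcs with exactly one end in $X$. Each arc orbit has size $|\Gamma|$, so
$$\sigma(\mathcal P)=\sum_{\text{arc orbits }\Gamma(x,y)}d_{\mathcal P}(x,y)-\frac{K|\mathcal P|}{|\Gamma|}.\tag{2}$$

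An invariant arc set that is balanced at each switch has an invariant pairing. Indeed, the stabilizer of a switch acts freely on its incoming and outgoing arcs. We can therefore match them equivariantly at one switch of each orbit and translate.

## B Proofs

### B.1 Symmetric Tree Packing

**Proof of Theorem 4.** Induct on the total number of nodes missing from the root sets. Put
$$h(X)=\rho(X)+|\{j:R_j\cap X\ne\emptyset\}|.$$
This function is submodular and invariant, and (1) says that $h(X)\ge|I|$ for nonempty $X$.

Take any packing given by Edmonds' theorem. Choose an $i$ whose root set is not the whole node set, and an arc $e=(x,y)$ of its branching that leaves $R_i$. For every $g$, delete $ge$ and add $gy$ to $R_{gi}$. Let $h'$ be the new function. It suffices to show $h'\ge|I|$, since we can then apply induction and add $ge$ to $B_{gi}$.

Suppose not, and let $X$ be an inclusion-minimal minimizer of $h'$ among nonempty sets. If $X$ meets $gX$, submodularity makes $X\cap gX$ a minimizer, so $X=gX$. Consequently at most $|\Gamma_X|$ elements $g$ have $gy\in X$, and
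$$h(X)-h'(X)=|\{g: ge\text{ enters }X,\ R_{gi}\cap X\ne\emptyset\}|\le|\Gamma_X|.$$
By freeness, $h(X)$, $h'(X)$ and $|I|$ are multiples of $|\Gamma_X|$. Hence $h(X)=|I|$, and $e$ enters some translate $X'$ of $X$ that meets $R_i$.

But $X'$ satisfies (1) with equality. In the chosen packing, every arc entering $X'$ must therefore belong to a branching whose root set misses $X'$. This contradicts the choice of $e$. ∎

### B.2 Blocks and Contraction

**Lemma 6.** *An infeasible instance has a block of negative slack.*

*Proof.* Let $X$ be an inclusion-minimal minimizer of $\rho$ among essential sets, and let $Y$ be a translate. If $X\cap Y$ is essential, submodularity makes it a minimizer, so $X=Y$. Otherwise both differences are essential. The undirected cut inequality
$$\rho(X\setminus Y)+\rho(Y\setminus X)\le\rho(X)+\rho(Y)$$
then makes $X\setminus Y$ a minimizer, so $X\cap Y=\emptyset$. ∎

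Let $Z$ be a block of slack zero in a feasible instance. Its *outer instance* contracts each translate of $Z$ to a terminal and has group $\Gamma$. Its *inner instance* contracts everything outside $Z$ into $s$ and has group $\Gamma_Z$. Both are feasible. Both have fewer nodes unless $Z$ is a single terminal or $V$.

**Lemma 7.** *If the inner and outer instances are solvable, so is the original instance.*

*Proof.* Combine the outer pairing with all translates of the inner pairing, and let $L$ be the resulting logical graph.

In the inner instance, $s$ has exactly $K$ outgoing arcs, so feasibility of the logical graph excludes trails from $s$ to $s$. In the outer instance, the contracted $Z$ has exactly $K$ incoming arcs, which similarly excludes trails from $Z$ to $Z$. It follows that both logical graphs are the corresponding contractions of $L$.

Thus, for each $A=gZ\cap V_c$, we have $\rho_L(A)=K$, and every nonempty subset of $A$ has $\rho_L\ge K$. If $X\subseteq V_c$ meets $A$, then
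$$\rho_L(X)\ge\rho_L(X\cup A)+\rho_L(X\cap A)-\rho_L(A)\ge\rho_L(X\cup A).$$
Adding every such $A$ produces a cut of the outer logical graph. Hence $\rho_L(X)\ge K$ for every nonempty $X\subseteq V_c$. ∎

Let $e=(u,w)$ and $f=(w,t)$, where $w$ is a switch and at least one of $u,t$ is not. These arcs lie in different orbits. To *split* $(e,f)$ is to replace $ge,gf$ by an arc $(gu,gt)$ for every $g$. The result is an instance, and if it is solvable then so is $D$. The split is *admissible* if the result is feasible.

**Lemma 8.** *Suppose $D$ is reduced, $u\ne t$, and the split $(e,f)$ is inadmissible. Then some critical block contains $w$ and has a different translate containing both $u$ and $t$.*

*Proof.* By Lemma 6, some block has negative slack after the split. Let $\mathcal P$ be its family of translates. By (2), its slack fell by
$$d_{\mathcal P}(u,w)+d_{\mathcal P}(w,t)-d_{\mathcal P}(u,t)\le2.$$
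Since $u\ne t$, this loss is zero for a single terminal and for $V$. Every other block had slack at least one. So the slack was one and the loss is two, which forces the stated positions. ∎

### B.3 Uncrossing Critical Blocks

In this subsection $D$ is reduced and $X_1,X_2$ are critical blocks sharing a switch. Let $\mathcal P_i$ be the family of translates of $X_i$, and write $d_i=d_{\mathcal P_i}$. The symbol $Y_i$ denotes any member of $\mathcal P_i$ other than $X_i$.

**Lemma 9.** *Suppose $X_1\cap X_2$ contains a terminal.*

*(a) The set $X_1\cap X_2$ is critical.*

*(b) If $X_1\cap Y_2$ contains a terminal, no arc joins $X_1\cap X_2$ and $Y_2\setminus X_1$.*

*(c) If an arc joins $X_1\cap X_2$ to a terminal of $Y_1\cap Y_2$, then some critical block contains $X_1\cup(X_2\cap V_c)$ and is disjoint from $Y_1$.*

*Proof.* Form a bipartite graph $\mathcal B$ with sides $\mathcal P_1$ and $\mathcal P_2$, joining two sets when they share a terminal. Let $\mathcal M$ be the family of intersections corresponding to its edges.

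Define a family $\mathcal J_1$ with one set for each component of $\mathcal B$. Assign a node to the component of its $\mathcal P_1$-label if that label is nonzero, and otherwise to the component of its $\mathcal P_2$-label. Leave it unassigned if both labels are zero. Define $\mathcal J_2$ with the opposite preference. All three families are invariant and consist of disjoint essential sets.

We claim that for every pair of nodes,
$$\gamma:=d_1+d_2-d_{\mathcal M}-\tfrac12(d_{\mathcal J_1}+d_{\mathcal J_2})\ge0.$$
The new labels are functions of the pair of old labels. The quantity $d_1+d_2$ is half the least number of moves between two label pairs, where a move changes one coordinate to or from $0$. By the triangle inequality, it suffices to check that one move costs at most $1/2$ in $d_{\mathcal M}+\frac12(d_{\mathcal J_1}+d_{\mathcal J_2})$. Up to symmetry, there are three cases:

| Move | $d_{\mathcal M}$ | $d_{\mathcal J_1}$ | $d_{\mathcal J_2}$ |
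|---|---|---|---|
| $(A,0)\leftrightarrow(0,0)$ | $0$ | $1/2$ | $1/2$ |
| $(A,B)\leftrightarrow(A,0)$, with $AB$ an edge of $\mathcal B$ | $1/2$ | $0$ | $0$ |
| $(A,B)\leftrightarrow(A,0)$, with $AB$ not an edge | $0$ | $0$ | $\le1$ |

This proves the claim.

Let $\beta=|\mathcal M|+|\mathcal J_1|-|\mathcal P_1|-|\mathcal P_2|\ge0$ be the cycle rank of $\mathcal B$. By (2),
$$2=\sigma(\mathcal M)+\frac{\sigma(\mathcal J_1)+\sigma(\mathcal J_2)}2+\frac{K\beta}{|\Gamma|}+\sum_{\text{arc orbits}}\gamma.\tag{3}$$
All terms are nonnegative, and $\sigma(\mathcal M)\ge\sigma(X_1\cap X_2)\ge1$ because $D$ is reduced.

If $\mathcal B$ is disconnected, the members of $\mathcal J_i$ are neither single terminals nor $V$, so both $\sigma(\mathcal J_i)\ge1$. Suppose instead that $\mathcal B$ is connected. Degrees are constant on each side, so a leaf would make $\mathcal B$ a star. Both sides have at least two vertices, so there is no leaf and $\beta\ge1$.

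In either case, (3) forces $\sigma(X_1\cap X_2)=1$ and $\gamma=0$ on every arc. In the disconnected case it also forces $\sigma(\mathcal J_1)=1$. This proves (a).

In (b), the sets $X_1,X_2,Y_2$ lie in one component. Suppose such an arc exists, and let $(A,Y_2)$ be the labels of its end in $Y_2\setminus X_1$.

- If $A=0$, then $\gamma=\frac32-\frac12=1$.
- If $AY_2$ is an edge, then $\gamma=2-1=1$.
- Otherwise, $\gamma\ge2-\frac12-\frac12=1$.

Each case contradicts $\gamma=0$.

In (c), the arc has $d_1+d_2=2$ and $d_{\mathcal M}=1$. Since $\gamma=0$, the sets $X_1$ and $Y_1$ lie in different components. The member of $\mathcal J_1$ containing $X_1$ is the required block. ∎

**Lemma 10.** *Suppose $Q=X_1\cap X_2$ contains no terminal. Then*
$$2=\sigma(X_1\setminus\Gamma Q)+\sigma(X_2\setminus\Gamma Q)+n_1+n_2.\tag{4}$$
*Here $n_1$ counts the orbits of arcs joining $Q$ to nodes outside $\Gamma Q\cup X_1\cup X_2$, and $n_2$ is the sum of $d_1+d_2$ over arc orbits with both ends in $\Gamma Q$. Each slack in (4) is at least one unless its set is a single terminal.*

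*Proof.* Remove $\Gamma Q$ from every member of both families and apply (2). An arc with both ends in $\Gamma Q$ loses its whole contribution. For an arc joining $Q$ to $y\notin\Gamma Q$, the value of $d_i$ rises by $1/2$ if $y\in X_i$ and falls by $1/2$ otherwise. Since $y$ is in at most one $X_i$, this gives (4). The last assertion holds because $D$ is reduced. ∎

### B.4 The Obstruction to Splitting

A *switch component* is a weakly connected component of the subgraph induced by the switches.

**Lemma 11.** *Let $D$ be reduced, and let $f=(w,t)$ run from a switch to a non-switch node. Suppose no split $(e,f)$ is admissible. Then:*

*(a) Some switch has an arc to $w$ but no arc from $w$.*

*(b) The switch component of $w$ has no outside neighbors other than $t$ and one further node $v$. Both are terminals of in-degree $K$.*

*Proof.* First suppose that all arcs into $w$ come from $t$. Split one of them with $f$. Given an essential set, move each $gw$ to the same side as $gt$. This does not increase $\rho$, since at least half the arcs at $gw$ join it to $gt$. The resulting cut crosses no removed arc, so its value is at least $K$. The split is therefore admissible, a contradiction.

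So $w$ has an in-neighbor other than $t$. Call a critical block $X\ni w$ a *witness* if a different translate $Y$ contains $t$ and an in-neighbor $u\ne t$ of $w$. Let $X_1,\dots,X_n$ be the inclusion-maximal witnesses, with corresponding $Y_i$ and $u_i$. By Lemma 8, $n\ge1$, the node $t$ is a terminal, and every in-neighbor of $w$ lies in some $Y_i$.

*All $X_i$ have the same terminals.* Suppose $Q=X_i\cap X_j$ has no terminal. Then $f$ contributes one to $n_1$ in (4). For each $r\in\{i,j\}$, either $\sigma(X_r\setminus\Gamma Q)\ge1$, or $Y_r\setminus\Gamma Q=\{t\}$. In the latter case $u_r\in\Gamma Q$, and the term $d_r(u_r,w)=1$ appears in $n_2$. The right side of (4) is thus at least three, which is impossible.

Lemma 9(c), applied to $f$, now gives a witness containing $X_i$ and all terminals of $X_j$. By maximality this witness is $X_i$. Exchanging $i$ and $j$ proves the claim.

*Proof of (a).* By Lemma 9(a), the intersection $P=\bigcap_iX_i$ is critical. It contains $w$ and no in-neighbor of $w$. Since $w$ is balanced, removing $\Gamma w$ from $P$ lowers its slack by the number of orbits of arcs from $w$ to the outside of $P$.

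Hence the orbit of $f$ is the only such orbit, and $P\setminus\Gamma w$ has slack zero. It is therefore a single terminal. Thus $Y_i\cap V_c=\{t\}$ for all $i$. In particular, $u_1$ is a switch outside $P$, and there is no arc $(w,u_1)$.

*Proof of (b).* Every $Y_i$ has stabilizer $H=\Gamma_t$. Choose $g$ taking the terminal of $P$ to $t$. Then $Y_i=gX_i$ for every $i$, so all $Y_i$ contain the switch $gw$.

For $1\le j<n$, the set $(Y_1\cup\dots\cup Y_j)\cap Y_{j+1}$ is a block with stabilizer $H$ containing $t$ and $gw$. Its in-degree is at least $K+|H|$. Submodularity therefore gives $\rho(\bigcup_iY_i)\le K+|H|$ by induction.

Adding $Hw$ to this union creates no entering arc, and the $|H|$ arcs of $Hf$ cease to enter it. We obtain an $H$-invariant set $Z\ni w$ with $Z\cap V_c=\{t\}$ and $\rho(Z)\le K$.

For $y=ht$ with $h\in\Gamma$, put $Z_y=hZ$. Define $\Lambda(x)=\{y\in\Gamma t:x\in Z_y\}$. Let $\Lambda^\circ(x)=\Lambda(x)$ if this set is a singleton, and $\Lambda^\circ(x)=\emptyset$ otherwise. For every arc $(x,x')$,
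$$|\Lambda^\circ(x)\mathbin\triangle\Lambda^\circ(x')|\le|\Lambda(x)\mathbin\triangle\Lambda(x')|.\tag{5}$$
Summing over arcs shows that the block $Z^\circ=\{x:\Lambda(x)=\{t\}\}$ satisfies $\rho(Z^\circ)\le\rho(Z)\le K$. Feasibility forces equality here, and hence in (5) on every arc. Since $Z^\circ$ misses the terminal of $P$ and $D$ is reduced, $Z^\circ=\{t\}$.

Thus $\Lambda^\circ$ is empty on all switches. By equality in (5), $\Lambda$ is constant on the switch component of $w$. Its value there contains $t$ and has at least two elements.

A non-switch neighbor $y$ of this component has $\Lambda(y)\subseteq\{y\}$. Equality in (5) forces $y\in\Lambda(w)$ and $|\Lambda(w)|=2$. Both elements of $\Lambda(w)$ are translates of $t$, so both have in-degree $K$. ∎

### B.5 Symmetric Edge Splitting

Let $Q$ be a set of switches, and let $t\ne v$ be terminals. A *full $v$–$t$ flow* is an arc set balanced at every node of $Q$ that consists of all arcs from $v$ to $Q$, all arcs from $Q$ to $t$, and some arcs inside $Q$.

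**Lemma 12.** *Let $H\le\Gamma$ preserve $Q$ and fix $t$ and $v$. Suppose $a(Q,\{t,v\})=a(\{t,v\},Q)$. Suppose also that every $H$-invariant $S\subseteq Q$ satisfies*
$$a(S,t)\le a(v,S)+a(Q\setminus S,S)\tag{6}$$
*and the same inequality with $t$ and $v$ exchanged. Then there is an $H$-invariant full flow in each direction.*

*Proof.* Taking $S=Q$ in both inequalities gives $a(Q,t)=a(v,Q)$ and $a(Q,v)=a(t,Q)$. Pass to the quotient by $H$, giving each arc orbit capacity one. By (6) and the max-flow min-cut theorem, an integral flow from $v$ through $Q$ saturates the arcs into $t$, and hence those out of $v$. Its lift is balanced at each switch, since degrees in an invariant arc set are constant on node orbits. The other direction is identical. ∎

We prove Theorem 3 in two parts, each by induction on the number of nodes plus arcs. Contraction preserves the duplex property and commutes with doubling, so by Lemma 7 we may assume that $D$ is reduced.

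If no arc runs from a switch to a non-switch node, none runs in the other direction either, and any invariant pairing works. Otherwise, fix such an arc $f=(w,t)$.

**Proof of Theorem 3 for doubled instances and odd groups.** If some split $(e,f)$ is admissible, apply induction. Otherwise let $Q$ be the switch component in Lemma 11(b).

Since $\rho(\{t\}\cup S)\ge K=\rho(\{t\})$, inequality (6) holds for all $S\subseteq Q$, and likewise with $t,v$ exchanged. Taking $S=Q$ shows that $v$ is indeed a neighbor of $Q$. Thus $\Gamma_Q$ preserves $\{t,v\}$, and its subgroup $H$ fixing both has index at most two.

Take an $H$-invariant full $v$–$t$ flow $F$ from Lemma 12. The remaining arcs at $Q$ form a full $t$–$v$ flow.

If $H=\Gamma_Q$, as is the case when $|\Gamma|$ is odd, pair each of these two flows invariantly. When working in $2D$, use this pairing twice.

Otherwise we are working in $2D$. Choose $\tau\in\Gamma_Q\setminus H$, and for each arc $e$ at $Q$ set
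$$r(e)=\mathbf 1_F(e)+1-\mathbf 1_F(\tau e).$$
This function is $H$-invariant, satisfies $r(e)+r(\tau e)=2$, and is the sum of two full $v$–$t$ flows. For one arc $e$ in each $\Gamma_Q$-orbit, color $r(e)$ of its two copies red and the rest blue. Extend the coloring so that $H$ preserves colors and $\tau H$ exchanges them. Freeness makes this well defined, and every arc $e$ receives $r(e)$ red copies. Pair the red arcs $H$-invariantly and transport this pairing to the blue arcs by $\tau$.

In either case, translate the pairing to all of $\Gamma Q$. The result is $D'$ or $2D'$, where $D'$ is obtained by deleting $\Gamma Q$ and replacing each arc from $gQ$ to one of $gt,gv$ by an arc to that terminal from the other.

An essential set $X$ of $D'$ has the same in-degree as the following set has in $D$:
$$\widehat X=X\cup\bigcup\{gQ:\ gt,gv\in X\}.\tag{7}$$
So $D'$ is feasible, and induction applies. ∎

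**Proof of Theorem 3 for duplex instances.** By Lemma 11(a), there is an admissible split $(e,f)$ with $e=(u,w)$. Let $D_1$ be its result, with new arc $f_1=(u,t)$. If $D_1$ is duplex, apply induction.

Otherwise $u$ is a switch and no group element exchanges $u$ and $w$. Choose an arc $e'=(w,u)$. It survives in $D_1$, and removing its orbit would restore the duplex property.

*Step 1: We may assume that $D_1$ is reduced.* Suppose it has a block $Z$ of slack zero other than a single terminal or $V$. This block lost slack in the split, so some translate of $Z$ contains exactly one of $u,w$. Hence no pair $gu,gw$ survives as a pair of switches in the inner or outer instance. Both instances are duplex, and induction and Lemma 7 apply.

Since $D$ is Eulerian and duplex, there is an arc $f'=(t',w)$ whose tail is not a switch. Each of the following splits produces a smaller duplex instance:
$$(e',f_1)\text{ in }D_1,\qquad(f',f)\text{ in }D,\qquad(f',e')\text{ in }D_1.$$
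We may assume that all three are inadmissible.

Lemma 8, applied to the first, gives a critical block $X_1\ni w,t$ of $D_1$ with a different translate $Y_1\ni u$. By (2), splitting $(e,f)$ did not change its slack. So $X_1$ is also critical in $D$.

*Step 2: $t'\in X_1$.* Suppose not, so that $t'\ne t$. Lemma 8, applied to the second split, gives a critical block $X_3\ni w$ of $D$ with a different translate $Y_3\ni t,t'$.

We have $t\in X_1\cap Y_3$, and $f'$ joins $X_1\cap X_3$ and $Y_3\setminus X_1$. By Lemma 9(b), the set $Q'=X_1\cap X_3$ has no terminal. Equation (4) now has three contributions:

- The arc $f'$ contributes one to $n_1$.
- The set $X_3\setminus\Gamma Q'$ has at least two terminals, so its slack is at least one.
- Either $\sigma(X_1\setminus\Gamma Q')\ge1$, or $u\in\Gamma Q'$ and $e$ contributes at least one to $n_2$.

Their total exceeds two, a contradiction.

*Step 3: The remaining configuration.* Work in $D_1$. Lemma 8, applied to the third split, gives a critical block $X_2\ni w$ with a different translate $Y_2\ni t',u$. Now $t'\in X_1\cap Y_2$, and $e'$ joins $X_1\cap X_2$ and $Y_2\setminus X_1$. By Lemma 9(b), the set $Q=X_1\cap X_2$ has no terminal.

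If $u\notin\Gamma Q$, then $n_1$ and both slacks in (4) are at least one, which is impossible. So $u\in\Gamma Q$. The arc $e'$ then contributes two to $n_2$, and every other contribution vanishes. This has two consequences:

- We have $X_1\setminus\Gamma Q=\{t\}$ and $X_2\setminus\Gamma Q=\{v\}$ for terminals of in-degree $K$. They are distinct because $t=t'\in Y_2$.
- Every arc with exactly one end in $Q$ is a translate of $e'$ or has its other end in $\{t,v\}$.

The translates of $Q$ are equal or disjoint, and $H=\Gamma_Q=\Gamma_{X_1}\cap\Gamma_{X_2}$ fixes $t$ and $v$. The ends of $e'$ lie in different translates of $Q$. Hence exactly $|H|$ translates of $e'$ enter $Q$, and exactly $|H|$ leave it. Moreover, any two nodes inside $Q$ still have equally many arcs in both directions.

For nonempty $H$-invariant $S\subseteq Q$, the block $\{t\}\cup\Gamma_{X_1}S$ has slack at least one. Counting its entering arcs gives
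$$1\le\frac{a(v,S)+a(Q\setminus S,S)+|H|-a(S,t)}{|H|},$$
which is (6). Using $X_2$ gives the inequality with $t,v$ exchanged. Lemma 12 supplies an $H$-invariant full flow in each direction.

*Step 4: The two flows can be made disjoint.* On ordered pairs of nodes of the quotient $Q/H$, let $\varphi$ and $\psi$ be their net flows. These are antisymmetric integer functions bounded by the symmetric capacities of $Q/H$.

Together the flows use every arc between $Q$ and $\{t,v\}$. Since $D_1$ is Eulerian, $\varphi+\psi$ is therefore a unit flow from the node where translates of $e'$ leave to the node where they enter. Let $\pi$ be the unit flow along a simple path between these nodes on whose steps $\varphi+\psi$ is positive. If the nodes coincide, take $\pi=0$.

Replace $\psi$ by $\psi'=\pi-\varphi$. This flow has the same supplies and demands as $\psi$. On every ordered pair it lies between $-\varphi$ and $\psi$, so it respects the capacities. Since $\varphi+\psi'=\pi\le1$, the two flows are never both positive on the same ordered pair. They therefore lift to arc-disjoint $H$-invariant full flows.

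Translate both flows throughout $\Gamma Q$. At these switches, pair the first flow, the second flow and the remaining arcs separately and invariantly. The remaining arcs form closed trails. This removes $\Gamma Q$, and with it the orbit of $e'$, leaving a smaller duplex instance $D'$.

It remains to check that $D'$ is feasible. For a block $X$ of $D'$, the set $\widehat X$ in (7) is a block of $D_1$ with the same stabilizer. Its in-degree exceeds that of $X$ by the number of translates of $e'$ entering it, which is at most $|\Gamma_X|$. If this number is positive, then $\widehat X$ is neither a single terminal nor $V$, so its slack is at least one. In either case $\sigma(X)\ge0$. By Lemma 6, $D'$ is feasible, and induction completes the proof. ∎

### B.6 From Graphs to Schedules

**Proof of Theorem 5.** For each link orbit, choose a representative $e=(u,v)$ and take $c_e/|\Gamma_e|$ copies of the arc family $((gu,gv))_{g\in\Gamma}$. This represents every link by as many arcs as its capacity, with a free action on arcs. In the same way, add a fixed node $s$ with $k$ arcs to and $k$ arcs from each compute node.

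Set $K=kN$. The $K$ arcs leaving $s$ are permuted freely, so $|\Gamma|$ divides $K$. The cut hypothesis says exactly that $\rho(X)\ge K$ for all essential $X$.

For (b), apply Theorem 3 if there are switches. The group acts freely on the logical arcs, because each trail is determined by its first arc. After deleting $s$, every nonempty $X\subseteq V_c$ has in-degree at least $k(N-|X|)$.

Apply Theorem 4 with $I$ the set of arcs that left $s$, and with $R_i$ consisting of the head of $i$. This gives a symmetric family with $k$ trees per root, routed along arc-disjoint trails. Shorten one trail in each orbit to a path and translate. The loads remain at most $c$.

For (a), use the same argument with $2D$. ∎

**Proof of Theorem 1.** Take a $k$-forest attaining $T_k$, and let $U=\max_e\ell_e/b_e$. The capacities $c_e=\lfloor Ub_e\rfloor$ are invariant, and they are full-duplex if $G$ is. They satisfy the cut hypothesis, because $c_e\ge\ell_e$ and every tree rooted in a set $S\not\supseteq V_c$ must leave $S$. The divisibility conditions hold because $\Gamma$ is free. Theorem 5(b) gives $T_k^\Gamma\le T_k$, and the reverse inequality is immediate. ∎

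**Proof of Theorem 2.** The capacities $c_e=k^*b_e/x^*$ are integral, invariant and Eulerian. They satisfy the cut hypothesis by the definition of $x^*$. The forests supplied by Theorem 5 take time at most $M/(Nx^*)$, so they attain $(\star)$. The first example in §6 shows that the factor two is necessary. ∎
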